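# Block Competitiveness Relative to Belady's Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block competitiveness compares two replacement policies on the accesses to each individual memory block. So far, the reference policy has been LRU. We ask whether an online policy can be block-miss competitive relative to Belady's clairvoyant policy MIN. Let the online cache have $k$ lines and MIN have $l$ lines, with $k\ge l\ge 2$, and let both start empty. We give a deterministic online policy that misses on every block at most $l$ times as often as MIN does. If the number of blocks is unbounded, no smaller ratio is possible for any $k$ or any additive constant, even with randomization. On $n$ blocks, every ratio strictly between the Sleator–Tarjan ratio $k/(k-l+1)$ and $l$ is achievable, and for fixed $k$, $l$ and ratio the best additive constant is $\Theta(\log n)$. For $k=l$, a randomized policy achieves ratio $(1+o(1))\ln k$ in expectation, with an additive constant logarithmic in $n$. All of these policies need far more memory than their cache tags, which we show to be unavoidable.

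**Index Terms:** cache replacement, block competitiveness, Belady's policy, online algorithms

## I. Introduction

Replacement policies are usually judged by their total number of misses. A small total can conceal that one block is treated very badly. This matters when miss penalties differ between blocks, or when a guarantee is needed for a particular block.

Two lines of prior work compare a policy with a reference on all access sequences:

1. Sleator and Tarjan [3] take Belady's optimal offline policy MIN [2] as the reference and compare *total* misses. With $k$ online lines against $l$ offline lines, the best deterministic ratio is $\rho=k/(k-l+1)$. For $k=l$, the best randomized ratio is the harmonic number $H_k$ [5], [6].
2. Kahlen and Reineke [1] compare the misses *to each block*, and take LRU as the reference. For $k\ge l\ge2$, they show that NMRU($k$) misses on each block at most $l$ times as often as LRU($l$), while FIFO($k$) admits no such bound.

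In this paper, we ask for the reference of the first line together with the guarantee of the second. Can an online policy stay within a constant factor of MIN on every block at once?

| | a | **b** | c | **b** | d | e | **b** | f | g | **b** | h | i | **b** |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| MIN(2), **b** | | ● | | ○ | | | ○ | | | ○ | | | ○ |
| LRU(2), **b** | | ● | | ○ | | | ● | | | ● | | | ● |
| SEN(2,2), **b** | | ● | | ● | | | ○ | | | ○ | | | ○ |

*Fig. 1. Hits (○) and misses (●) to block b. All other accesses miss under every policy.*

Fig. 1 shows the difficulty. If the pattern continues, LRU misses on $b$ forever, while MIN misses on it once. The totals differ only by a constant factor. Our policy SEN first protects the wrong block, $a$. After the fourth access it can tell that MIN has given up $a$, and from then on it protects $b$.

Our main result is that the question has a positive answer and that the best ratio is exactly $l$. In contrast to total misses, neither additional lines nor randomization reduce it. Our second result is that both help again if the additive constant may grow logarithmically with the number of blocks.

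In summary, for $k\ge l\ge2$ and initially empty caches, we contribute:

- A deterministic online policy that is $(l,0)$-block-miss-competitive relative to MIN($l$).
- A matching lower bound. For fixed $k$ and $l$, any fixed ratio below $l$ requires an additive constant $\Omega(\log n)$ on $n$ blocks, even with randomization.
- Policies with additive constant $O(\log n)$ that achieve any fixed ratio above $\rho$ deterministically and, for $k=l$, ratio $(1+o(1))\ln k$ with randomization.
- A proof that every $(r,c)$-block-miss-competitive policy needs $\Omega(n/(r+c)^2)$ bits of memory on $n$ blocks.

## II. Preliminaries: Caches

We consider a fully-associative cache, or equivalently one set of a set-associative cache. An access *hits* if its block is cached. Otherwise it *misses*, and the block must be loaded. Blocks are loaded only when they are accessed.

An *online* policy decides on evictions without knowing future accesses. It may keep arbitrary records of the past. We allow it to evict blocks before their lines are needed. This gives no additional power, as postponing such evictions can only turn misses into hits.

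MIN($l$) has $l$ lines and evicts only upon a miss in a full cache. It evicts the block whose next access is furthest in the future, which minimizes the total number of misses [2]. Ties arise only among blocks that are never accessed again, so they do not affect which accesses hit.

Throughout, online policies have associativity $k$, and $k\ge l\ge2$.

## III. Block Competitiveness Relative to MIN

### A. Notation

Let $\sigma=\langle\sigma_1,\dots,\sigma_T\rangle$ be an access sequence. We write $m_{P,b}(\sigma)$ for the number of misses of policy $P$ to block $b$, starting from the empty cache. For a randomized policy, this is an expectation, and $\sigma$ is fixed in advance.

The access at time $t$ *opens* the *gap* $(t,t')$, where $t'$ is the time of the next access to the same block, or $\infty$ if there is none. The gap *contains* the times $u$ with $t<u<t'$. It is *closed* if $t'$ is finite.

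A gap is *kept* if it is closed and access $t'$ hits under MIN($l$). All other gaps are *dropped*, including the last gap of each block. An online policy *loses* a gap if it evicts the block during the gap. As one line is occupied by the block being accessed,

$$\text{every time is contained in at most } l-1 \text{ kept gaps.}\tag{1}$$

A *period* of $b$ begins with a miss of MIN($l$) to $b$ and lasts until just before the next such miss, or until the end of $\sigma$. Thus $b$ has $m_{\mathrm{MIN}(l),b}(\sigma)$ periods.

### B. Block-Miss Competitiveness

**Definition 1** (Block-Miss Competitiveness, after [1]). Let $r,c\ge0$. Policy $P$ is *$(r,c)$-block-miss-competitive* relative to MIN($l$) if
$$m_{P,b}(\sigma)\le r\cdot m_{\mathrm{MIN}(l),b}(\sigma)+c$$
for all sequences $\sigma$ and blocks $b$. We add *on $n$ blocks* if this is required only for sequences over a fixed set of $n$ blocks.

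Unlike [1], we start $P$ together with its reference rather than in an arbitrary state. We also compare with MIN rather than with an arbitrary optimal schedule. Both choices are necessary.

To see this, take $R$ rounds of $\langle a_1,*,a_2,*,\dots,a_k,*\rangle$, where each $*$ is a fresh block. Any policy with $k$ lines misses on some $a_i$ in every round, so some $a_i$ has at least $R/k$ expected misses. Every closed gap contains the last access of one of the first $R-1$ rounds. Hence two lines permit at most $R-1$ hits, and holding any one $a_i$ throughout is optimal. Moreover, by Lemma 1 below, MIN(2) holds $a_i$ throughout if it is started at the first access to $a_i$.

### C. General Properties of MIN

The evictions of MIN depend on the future, but its hits and misses do not. This is well known [10], [11]. We prove it in the form we need.

**Lemma 1** (Hits of MIN). A closed gap $(t,t')$ is kept if and only if each time it contains lies in at most $l-2$ kept gaps that close before $t'$.

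*Proof.* The condition is necessary by (1). Now suppose the gap is dropped, so that its block is evicted during it. Let $u$ be the last time in the gap at which MIN evicts a block whose next access is at or before $t'$. The other $l-1$ blocks cached before this eviction are accessed earlier than the evicted one, and hence before $t'$. By the choice of $u$, none of them is evicted before that access. Their gaps are kept, contain $u$, and close before $t'$. ∎

An online policy can therefore determine whether the current access hits under MIN. Our upper bounds use only this fact and (1). They thus also hold relative to any other initially empty $l$-line cache whose hits and misses are reported as they occur.

We concentrate on misses because the hit analogue from [1] is vacuous here. It asks for at least $r$ times the reference's hits to each block, less $c$.

**Lemma 2** (Block-Hit Competitiveness vs MIN($l$)). No online policy is $(r,c)$-block-hit-competitive relative to MIN($l$) with $r>0$.

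*Proof.* Draw $T$ accesses uniformly from $n$ blocks, where $n$ is a square and $2\sqrt n$ divides $T$. The policy has at most $kT/n$ expected hits. A window of $2\sqrt n$ accesses contains a repetition with probability at least $1/2$, and two offline lines suffice to hit once in each such window. Summing the guarantee over all blocks gives $kT/n\ge rT/(4\sqrt n)-nc$. This fails for $n>(4k/r)^2$ and large $T$. ∎

## IV. Competitiveness on Arbitrarily Many Blocks

We first show that no policy with a small state can succeed.

**Theorem 1** (Memory of Block-Miss-Competitive Policies). Let $P$ be a possibly randomized online policy whose state, including the cached addresses, fits into $M$ bits. If $P$ is $(r,c)$-block-miss-competitive relative to MIN($l$) on $n$ blocks, then $M=\Omega(n/(r+c)^2)$.

*Proof.* We use the following result of Chakrabarti, Khot, and Sun [12]. Suppose $\tau$ players hold subsets of an $n$-element set. The subsets are either pairwise disjoint, or they all share one element and are otherwise disjoint. Any randomized protocol in which the players speak once, in order, and which distinguishes the cases with error at most $1/4$, sends $\Omega(n/\tau)$ bits in total.

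Let $\tau=\lceil4(r+c)\rceil$. Each player feeds its set to $P$ and passes on the state of $P$, along with one bit recording whether any hit has occurred. If the sets are disjoint, there is no hit. If they share $b$, then MIN($l$) misses on $b$ only once, by Lemma 1. By Markov's inequality, all $\tau$ accesses to $b$ then miss under $P$ with probability at most $1/4$. So $\tau(M+1)=\Omega(n/\tau)$. ∎

LRU, FIFO, and NMRU use $O(k\log n)$ bits. None of them is therefore block-miss competitive relative to MIN(2), at any associativity.

### A. The Seniority Policy

Our policy tracks which sets of blocks MIN could still be holding. Let $K_t$ be the set of kept gaps that close at or before time $t$. Let $\mathrm{last}_t(x)$ be the time of the latest access to $x$ up to $t$. A set $X$ of blocks accessed so far is *$t$-feasible* if, for all $u\le t$,

$$|\{g\in K_t: g\text{ contains }u\}|+|\{x\in X:\mathrm{last}_t(x)<u\}|\le l-1.\tag{2}$$

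The empty set is feasible by (1), and subsets of feasible sets are feasible. Let $\mathrm{rk}_t(X)$ be the size of a largest $t$-feasible subset of $X$.

**Lemma 3** (Ranks). Let $X$ be a set of blocks accessed before time $t$.

(a) If $\sigma_t\notin X$, then $\mathrm{rk}_t(X\cup\{\sigma_t\})=\mathrm{rk}_t(X)+1\le l$.

(b) If $\sigma_t\notin X$ or access $t$ hits under MIN($l$), then $\mathrm{rk}_t(X)\le\mathrm{rk}_{t-1}(X)$.

*Proof.* (a) Block $\sigma_t$ is never counted in (2), so it can be added to any feasible set. For $u=t$, all other members of the set are counted, so there are at most $l-1$ of them.

(b) Let $Y\subseteq X$ be $t$-feasible, and let $u\le t-1$. Everything that (2) counts for $Y$ at time $t-1$ is also counted at time $t$, with one exception: the block $\sigma_t$, if $\sigma_t\in Y$ and $\mathrm{last}_{t-1}(\sigma_t)<u$. In that case the gap closing at $t$ is kept, contains $u$, and is counted instead. So $Y$ is $(t-1)$-feasible. ∎

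Let $S_t(b)$, the *seniors* of $b$, be the blocks whose current period at time $t$ began before that of $b$. Call $b$ *protected* at time $t$ if
$$\mathrm{rk}_t(S_t(b)\cup\{b\})>\mathrm{rk}_t(S_t(b)).$$

**Upon a miss in a full cache, SEN($k,l$) evicts any unprotected block.**

SEN is online by Lemma 1. To see that it always has a victim, add the blocks accessed so far one by one, in order of seniority. The rank rises at each protected block and never exceeds $l$, so at most $l$ blocks are protected. One of them is $\sigma_t$, by Lemma 3(a), and it is not cached upon a miss. Hence at most $l-1<k$ cached blocks are protected.

**Theorem 2** (Block-Miss Competitiveness: SEN($k,l$) vs MIN($l$)). For all $k\ge l\ge2$, SEN($k,l$) is $(l,0)$-block-miss-competitive relative to MIN($l$).

*Proof.* Fix a block $b$ and one of its periods. It suffices to show that SEN misses on $b$ at most $l$ times in this period. For $t$ in the period, let
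$$\psi(t)=\mathrm{rk}_t(S_t(b)),\qquad \varphi(t)=\mathrm{rk}_t(S_t(b)\cup\{b\}).$$

Both functions are non-increasing. Indeed, let $t$ be a time in the period other than the first. Then $S_t(b)\subseteq S_{t-1}(b)$. If access $t$ misses under MIN, then $\sigma_t$ begins a new period, and so $\sigma_t\notin S_t(b)\cup\{b\}$. Thus Lemma 3(b) applies to both sets, whether access $t$ hits or misses.

Now consider a miss of SEN to $b$ at a time $t$ other than the first of the period. SEN last evicted $b$ at some time $u<t$ in the same period. As $b$ was unprotected then, $\varphi(u)=\psi(u)$. Using Lemma 3(a),
$$\psi(t)=\varphi(t)-1\le\varphi(u)-1=\psi(u)-1.$$
The intervals $[u,t]$ of different misses are disjoint. By Lemma 3(a), $\psi$ is at most $l-1$ at the start of the period, and it is never negative. So there are at most $l-1$ such misses. The first access of the period adds at most one more. ∎

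The feasible sets are a form of the layer representation of Koutsoupias and Papadimitriou [13]. Selecting among them by priorities is the idea of OnlineMin [14], which draws a random priority at each access. The difference here is that priorities change only when MIN misses. This yields a potential for each block separately.

Theorem 2 also gives a guarantee for unknown penalties. For every assignment of non-negative miss penalties to blocks, the total penalty of SEN is at most $l$ times that of MIN($l$).

### B. A Matching Lower Bound

**Theorem 3** (Block-Miss Competitiveness: Any Online Policy vs MIN($l$)). Let $j$ be an integer with $2\le j\le l$ and $j>r$. Put
$$s=\left\lfloor\frac{l-1}{j-1}\right\rfloor,\qquad N=\left\lceil\frac{2kj}{s(j-r)}\right\rceil.$$
Let $R\ge1$ be an integer and $n\ge l+sN^{Rj-1}$. If a possibly randomized online policy of associativity $k$ is $(r,c)$-block-miss-competitive relative to MIN($l$) on $n$ blocks, then $c\ge R(j-r)/2$.

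*Proof.* We run a random tournament whose winners miss about $j$ times per round online, but only once per round under MIN.

*The sequence.* Take a complete $N$-ary tree whose nodes have heights $0,\dots,Rj-1$. Each leaf has its own *bundle* of $s$ blocks. Each inner node independently chooses a uniformly random child and inherits its bundle. To *visit* a node is to access each block of its bundle once.

For $0\le i<R$, the nodes of heights $ij,\dots,ij+j-1$ form a forest. Round $i$ visits this forest in post-order, one tree after another. Every round is followed by the *wall*
$$\langle z_1,\dots,z_l,z_1,\dots,z_l\rangle,$$
where $z_1,\dots,z_l$ are $l$ further blocks.

*Misses of MIN.* Consider the gap of $z_a$ inside a wall, and a time $u$ it contains. Any gap that contains $u$ and closes earlier belongs to a wall block other than $z_a$ and $\sigma_u$. There are at most $l-2$ such gaps, so the gap of $z_a$ is kept by Lemma 1. The wall's first access to $z_l$ therefore lies in $l-1$ kept gaps. By (1), every gap of a bundle block that contains a wall is dropped.

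Next consider a gap that opens and closes within one round. It is closed by the visit of a node $v$ that is not of the round's lowest height, and it is opened by the visit of a child of $v$. It thus lies within the traversal of the subtree of $v$ in this round. For different nodes of the same height, these traversals are disjoint in time. So each time is contained in at most $(j-1)s\le l-1$ gaps of this kind. All other gaps that close in the round contain a wall and are dropped. By Lemma 1, all gaps within the round are kept.

Hence MIN misses on each bundle block at most once per round, and at most $R$ times overall.

*Misses of the online policy.* Fix the policy's random bits. All $s$ accesses in the visit of a leaf miss. The choice of an inner node $v$ is independent of everything before its visit, and its children have disjoint bundles. So in expectation at most $k/N$ blocks of its bundle are cached when the visit begins. The visit causes at least $s-k/N$ expected misses.

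At each height, exactly one node carries the root's bundle. Whether $v$ is that node depends only on the choices of its proper ancestors, which are visited later. This event is therefore independent of the misses in the visit of $v$. It follows that the root's bundle incurs at least $Rj(s-k/N)$ expected misses.

Now average over the policy's random bits. There is a fixed sequence, and a block $b$ in its root bundle, on which the policy's expected number of misses is at least
$$Rj\left(1-\frac{k}{Ns}\right)\ge Rj-\frac{R(j-r)}2.$$
This number is at most $rR+c$, which gives the claim. ∎

Promoting random survivors through layers is also how Chiplunkar et al. [9] prove their randomized lower bound. They can design the offline schedule, whereas ours is prescribed. The walls force MIN to keep the gaps we need.

Taking $j=l$ and letting $R$ grow, we obtain our main result from Theorems 2 and 3.

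**Corollary 1** (Optimal Ratio). For all $k\ge l\ge2$, the smallest $r$ for which some online policy of associativity $k$ is $(r,c)$-block-miss-competitive relative to MIN($l$), for some $c$, is exactly $l$. This holds for both deterministic and randomized policies.

## V. Competitiveness on n Blocks

Theorem 3 leaves room for ratios below $l$ if $c$ grows logarithmically with $n$. The classical bounds limit how far we can go. Summing Definition 1 over $n$ blocks bounds the total misses with ratio $r$ and additive constant $nc$. For $n\ge k+1$, this forces $r\ge\rho$ for deterministic policies [3], [4]. For $k=l$, it forces $r\ge H_k$ for randomized policies [5]. We now approach both limits.

### A. From Weighted Gaps to Block Competitiveness

A *weighted rule* is an online policy that receives, with each access, a weight $w_g>0$ for the gap $g$ being opened. Let $p_g$ be the probability that it loses $g$. For $\alpha\ge1$, the rule is *$\alpha$-good* if
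$$\sum_g w_gp_g\le\alpha\sum_{g\text{ dropped}}w_g\tag{3}$$
for all sequences and weights fixed in advance.

We choose the weights by multiplicative updates [17]. Fix $0<\varepsilon\le1$ and let $\theta=\varepsilon/(3\alpha)$. The first gap of each block has weight 1. When a gap $g$ closes, the next gap of the same block receives the weight
$$w_g\,(1+\theta p_g)(1-\theta\alpha\delta_g),\tag{4}$$
where $\delta_g=1$ if $g$ is dropped and $\delta_g=0$ otherwise.

Both $p_g$ and $\delta_g$ are determined by the accesses so far. In particular, the weights do not depend on the rule's random choices, so (3) applies. Let $w(b)$ denote the weight of the last gap of $b$.

**Lemma 4** (Good Rules to Block Competitiveness). Let $P$ run an $\alpha$-good rule with the weights (4). On every sequence $\sigma$ with at most $n$ distinct blocks:

(a) $\sum_b w(b)\le2n$.

(b) For every accessed block $b$,
$$m_{P,b}(\sigma)\le(1+\varepsilon)\alpha\cdot m_{\mathrm{MIN}(l),b}(\sigma)+\frac{\ln w(b)}{\ln(1+\theta)}.$$

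Moreover, $1/\ln(1+\theta)\le4\alpha/\varepsilon$.

*Proof.* (a) Update (4) increases the block's weight by at most $\theta w_g(p_g-\alpha\delta_g)$. The gaps that are not closed are exactly the last gaps, and these are dropped. So by (3),
$$\sum_b w(b)\le n+\theta\sum_{g\text{ closed}}w_g(p_g-\alpha\delta_g)\le n+\theta\alpha\sum_b w(b).$$
As $\theta\alpha\le1/3$, the claim follows.

(b) Write $m=m_{P,b}(\sigma)$ and $m^*=m_{\mathrm{MIN}(l),b}(\sigma)$. Over the closed gaps of $b$, the $p_g$ sum to $m-1$ and the $\delta_g$ sum to $m^*-1$. Since $1+\theta p\ge(1+\theta)^p$ for $p\in[0,1]$,
$$w(b)\ge(1+\theta)^{m-1}(1-\theta\alpha)^{m^*-1}.$$
We have $\ln(1+\theta)\ge\theta/(1+\theta)\ge\varepsilon/(4\alpha)$, and
$$\frac{-\ln(1-\theta\alpha)}{\ln(1+\theta)}\le\alpha\,\frac{1+\theta}{1-\theta\alpha}\le\alpha\,\frac{1+\varepsilon/3}{1-\varepsilon/3}\le(1+\varepsilon)\alpha.$$
Taking logarithms gives $m-1\le(1+\varepsilon)\alpha(m^*-1)+\ln w(b)/\ln(1+\theta)$, which implies (b). ∎

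### B. Deterministic Policies

**Theorem 4** (Block-Miss Competitiveness: Deterministic Policies vs MIN($l$)). Let $d=k-l+1$, $\rho=k/d$, and $0<\varepsilon\le1$. There is a deterministic online policy of associativity $k$ that, for every $n\ge k$, is
$$\left((1+3\varepsilon)\rho,\ \ 1+\frac{8\rho}{\varepsilon}\ln\frac{4n}{\varepsilon d}\right)\text{-block-miss-competitive}$$
relative to MIN($l$) on $n$ blocks.

*Proof.* We use Young's GreedyDual [15], but exempt the $q=\lfloor\varepsilon d/2\rfloor$ heaviest cached blocks from it.

Every gap starts with credit equal to its weight. Upon a miss in a full cache at time $u$, take the $k-q$ lightest among the current gaps of the cached blocks. Let $y_u$ be their smallest credit. Charge $y_u$ to each of them, and evict the block of one whose credit is now zero.

A lost gap has paid its whole weight, so the lost gaps weigh at most $(k-q)\sum_u y_u$. The gaps charged at time $u$ all contain $u$. By (1), at least $d-q$ of them are dropped. No gap pays more than its weight, so the dropped gaps weigh at least $(d-q)\sum_u y_u$. The rule is thus $\alpha$-good for
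$$\alpha=\frac{k-q}{d-q}\le\frac{\rho}{1-\varepsilon/2}\le(1+\varepsilon)\rho.$$

Now use the weights (4). When a gap is lost, $q$ other current gaps are at least as heavy. By Lemma 4(a), applied to the preceding accesses, its weight is at most $2n/(q+1)\le4n/(\varepsilon d)$. Weights start at 1 and grow only after lost gaps. Hence $w(b)\le(1+\theta)\cdot4n/(\varepsilon d)$ always holds. Lemma 4(b) gives the theorem, as $(1+\varepsilon)^2\le1+3\varepsilon$ and $\alpha\le2\rho$. ∎

**Corollary 2** (Optimal Additive Constant).

(a) For fixed $k$, $l$, and $r$ with $\rho<r<l$, the best additive constant on $n$ blocks is $\Theta(\log n)$.

(b) For $k=2l$ and $2<r<l$, it is $\Theta(\log(n/k))$ once $n/k$ is large enough. Here the threshold on $n/k$ and the implied constants depend only on $r$.

Both statements hold for deterministic and for randomized policies.

*Proof.* For (a), combine Theorem 4 with Theorem 3 for $j=l$. For (b), we have $\rho<2$ and $d>k/2$, so Theorem 4 with $\varepsilon=\min\{1,(r-2)/6\}$ gives the upper bound. For the lower bound, take $j=\lfloor r\rfloor+1$ in Theorem 3. Then $l/(4j)\le s<l$, so $N$ is bounded in terms of $r$, and we may take $R=\Omega(\log(n/k))$. ∎

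### C. Randomized Policies

For $k=l$ we have $\rho=l$, so deterministic policies cannot beat the ratio of SEN even on $k+1$ blocks. Randomized policies can. Let
$$\alpha_k=\left(1+\frac1{\ln k}\right)\ln(1+k\ln k)=(1+o(1))\ln k.$$

**Theorem 5** (Block-Miss Competitiveness: Randomized Policies vs MIN($k$)). Let $k\ge2$ and $0<\varepsilon\le1$. There is a randomized online policy of associativity $k$ that, for every $n$, is $\big((1+\varepsilon)\alpha_k,\ \tfrac{4\alpha_k}{\varepsilon}\ln(2n)\big)$-block-miss-competitive relative to MIN($k$) on $n$ blocks.

*Proof.* By Lemma 4, it suffices to give an $\alpha_k$-good rule. We let each eviction of MIN start a *game* that is responsible for keeping one block out of the cache.

*The games.* Treat each period of a block as a separate *copy* of it. Gaps between accesses to the same copy are kept, and the gap opened by a copy's last access is dropped. The weight $w_y$ of a copy $y$ is that of the gap opened by its latest access.

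Game $i$ starts at the time $t_i$ of the $(k+i)$-th miss of MIN. At any time from $t_i$ on, let $A_i$ be the set of copies accessed before $t_i$ and not since. Game $i$ maintains a *hole* $h_i$ in its set of *candidates*
$$U_i=A_i\setminus\{h_1,\dots,h_{i-1}\}.$$
At each access the games are updated in the order $1,2,\dots$, and a hole is replaced only if it has left its candidate set. The cache holds the blocks whose newest copy is not a hole.

We check that this is well defined. Initially $|A_i|=k+i-1$. The earlier holes always lie in $A_i$, since $A_{i'}\subseteq A_i$ for $i'<i$. By (1), applied at time $t_i$, at most $k-1$ members of $A_i$ are ever accessed again. So $|U_i|=|A_i|-(i-1)$ starts at $k$, falls by at most one per access, and stays positive.

A hole is replaced only if it is accessed or becomes the hole of an earlier game. Thus a copy leaves $\{h_1,\dots,h_{i-1}\}$ only by being accessed, and then it also leaves $A_i$. Consequently $U_i$ never gains a member, and blocks enter the cache only when accessed. The accessed copy is never a hole. With $i$ games there are $i$ distinct holes among at most $k+i$ copies, so at most $k$ blocks are cached.

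The games use independent random bits. The evolution of $U_i$ depends only on the sequence and the earlier games, and a copy's weight is constant while it is in $U_i$. We may therefore analyze game $i$ with the earlier games fixed.

*One game.* Let $\eta=1/(k\ln k)$ and
$$x_y(\lambda)=\eta\,(e^{\lambda/w_y}-1).$$
For a candidate set $U$, let $\lambda(U)$ be the solution of $\sum_{y\in U}x_y(\lambda)=1$. It grows as $U$ shrinks.

The first hole is $y$ with probability $x_y(\lambda(U))$. Suppose $z$ leaves $U$, raising $\lambda(U)$ from $\lambda$ to $\lambda'$. If $z$ was the hole, choose $y\in U\setminus\{z\}$ with probability
$$\frac{x_y(\lambda')-x_y(\lambda)}{x_z(\lambda)}.$$
These probabilities sum to 1. By induction, the hole is always $y$ with probability $x_y(\lambda(U))$.

Let $\lambda_y$ be the value of $\lambda(U)$ for the last candidate set containing $y$, and let $\lambda^*$ be its final value. A hole stays until it leaves $U$, so $y$ is ever the hole with probability $x_y(\lambda_y)$. As $w_yx_y'=x_y+\eta$, the expected total weight of the game's holes is
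$$\sum_y w_yx_y(\lambda_y)=\int_0^{\lambda^*}\sum_{y:\,\lambda_y\ge\lambda}\big(x_y(\lambda)+\eta\big)\,d\lambda\le(1+\eta k)\lambda^*.$$
The inequality holds because $\{y:\lambda_y\ge\lambda\}$ is one of the game's candidate sets $U$, and it satisfies $\lambda(U)\ge\lambda$.

Every final candidate $y$ has $x_y(\lambda^*)\le1$, that is, $\lambda^*\le w_y\ln(1+1/\eta)$. The expected total weight of the game's holes is therefore at most $\alpha_k$ times the weight of its lightest final candidate. That weight is at most the weight of its final hole.

*Summing up.* A gap is lost only if its copy becomes a hole during the gap. The final holes of the games are distinct copies, and their weights are those of distinct dropped gaps. Taking expectations and summing over the games gives (3) with $\alpha=\alpha_k$. ∎

The functions $x_y$ come from the fractional weighted paging algorithm of Bansal, Buchbinder, and Naor [16], and the games resemble the eviction chains of [18]. Knowing when MIN misses lets us work with one hole per game, so nothing is lost to rounding.

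Table I collects the results.

*Table I. Best additive constant relative to MIN($l$) on $n$ blocks, for fixed $k$, $l$, $r$ and growing $n$.*

| Policies | no finite constant | $\Theta(\log n)$ | $0$ |
|---|---|---|---|
| deterministic, $k\ge l\ge2$ | $r<\rho$ [3], [4] | $\rho<r<l$ (Th. 3, 4) | $r\ge l$ (Th. 2) |
| randomized, $k=l\ge2$ | $r<H_k$ [5] | $\alpha_k<r<k$ (Th. 3, 5) | $r\ge k$ (Th. 2) |

## VI. Related Work

Kahlen and Reineke [1] introduced block competitiveness to unify the relative competitiveness of Reineke and Grund [7] with the quantitative analyses of Guan et al., such as [8]. They use MIN once, to transfer the Sleator–Tarjan bound on the total misses of FIFO. To our knowledge, a block-by-block comparison with MIN has not been studied before.

For $k=l$, summing Theorem 2 over all blocks recovers the optimal deterministic ratio $k$ for total misses [3]. The per-block guarantee thus costs nothing in the ratio in this case. For $k>l$, and for randomized policies, Corollary 1 shows that the two notions have different optimal ratios.

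The closest work in online algorithms is min-max paging by Chiplunkar, Henzinger, Kale, and Vötsch [9], which minimizes the largest number of misses to any block. They show that no ratio independent of $n$ is possible. This is consistent with Theorem 2, because MIN does not minimize that maximum. Their convex objectives, like those of Menache and Singh [19], combine all miss counts into one number. A bound on that number need not protect a block on which the reference rarely misses. The same is true of weighted paging [15], [16], where the algorithm is given one fixed weight per block.

## VII. Conclusions

An online policy can follow Belady's policy on every block at once, and the optimal ratio equals the associativity of the reference. Smaller ratios require an additive constant logarithmic in the number of blocks. With such a constant, the classical deterministic ratio can be approached arbitrarily closely, and for equal associativities the classical randomized ratio is matched to leading order. By Theorem 1, these guarantees are out of reach of conventional hardware policies. They concern caches that can keep records of evicted blocks.

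We have not determined the additive constant at exactly $r=\rho$ for $k>l$. We also leave open the exact threshold ratio for randomized policies on $n$ blocks, in particular for $k>l$.
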